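\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vol}{vol}

\title{Higher-order Taylor methods for nonlinear equations\\ with polynomial work per iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Taylor methods of order $p$ solve a nonlinear system whose Jacobian has singular values at least $\sigma$ in $\cO(\sigma^{-(p+1)/p})$ iterations, against $\cO(\sigma^{-2})$ for the Gauss-Newton method. However, each iteration calls for the global solution of a nonconvex subproblem. We show that, for square systems with bounded Jacobian, the same exponent is attained for every $p$ by a randomized method whose iterations consist of one matrix factorization and arithmetic on truncated power series. The overhead is polynomial in the dimension, up to logarithmic factors. The method follows the preimage of a random curve. At most points of this preimage, the Taylor model can be inverted analytically far beyond the region where Newton's method is guaranteed to converge. For real polynomial systems, the cost is nearly linear in the condition number. Over the complex numbers, the same step needs no nondegeneracy at all: for every system of $n$ polynomial equations of degree at most $d$ in $n$ unknowns, it finds a projective zero up to residual $\epsilon$ in expected time polynomial in the input length, $d$ and $\log(1/\epsilon)$.
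\end{abstract}

\section{Introduction}
This paper is concerned with the nonlinear least-squares problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} f(x):=\|F(x)\|,
\end{equation}
where $F:\R^n\to\R^n$ has a Lipschitz continuous derivative of order $p\ge1$. When the singular values of $\nabla F$ are at least $\sigma>0$ on a level set of $f$, problem \eqref{eq:prob} amounts to solving the square system $F(x)=0$. Such systems describe equilibria, steady states and implicit discretization schemes. Their difficulty is governed by $\sigma$. We ask whether higher derivatives can reduce the \emph{running time}, and not just the number of evaluations, when $\sigma$ is small.

\medskip
\noindent\textbf{Gauss-Newton and regularized Taylor methods:}
The modified Gauss-Newton method of Nesterov \cite{Nes07} reaches its region of quadratic convergence after $\cO(L_1f(x_0)/\sigma^2)$ convex subproblems, where $L_p$ denotes the Lipschitz constant of the $p$th derivative. Matching lower bounds in the first-order setting are given in \cite{YG26}. Cubic regularization of $\frac12\|F\|^2$ also has tractable subproblems, and the analysis of Cartis, Gould and Toint \cite{CGT13} gives it a bound of order $\sigma^{-3/2}$. Nabou and Necoara \cite{NN25} keep the Taylor model $T_p^F$ inside the norm. Their algorithm RHOTA moves from $\bar x$ to a (nearly) global solution of
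\begin{equation}\label{eq:rhota}
\min_{x\in\R^n}\ \|T_p^F(x;\bar x)\|+\frac{M}{(p+1)!}\|x-\bar x\|^{p+1}.
\end{equation}
By \cite[Theorem 6.1]{NN25}, an iterate, or a proximal point attached to it, solves the system within
\begin{equation}\label{eq:rate}
\cO\big(f(x_0)\,L_p^{1/p}\,\sigma^{-(p+1)/p}\big)
\end{equation}
iterations. For $p\ge2$, however, \eqref{eq:rhota} is nonconvex. A convex dual is proposed for $p=2$ in \cite[Theorem 5.1]{NN25}, but it can have a duality gap, even for nondegenerate square systems (see Section~\ref{sec:cost}). Solving a general quadratic model, even approximately, is NP-hard \cite{AH26}. Higher-order methods with polynomial work per iteration are known for convex problems \cite{Nes21}, and through sum-of-squares models for smooth minimization. In the nonconvex case the latter provide fast local convergence \cite{ACZ24} or the global rate of a first-order method \cite{ZC24}. We know of no earlier method that attains the exponent in \eqref{eq:rate} for all $p$ with polynomial work per iteration.

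\medskip
\noindent\textbf{Continuation methods:}
Random homotopies have long been used to avoid singular points \cite{CMY78}, and power series serve as predictors in path-tracking software \cite{TVV20}. For one complex polynomial, Shub and Smale \cite{SS85} analyzed truncated series of the inverse function by choosing a random direction and counting critical values; see also \cite{KMS18}. Our step is a multivariate form of theirs, and Section~\ref{sec:complex} builds on their counting idea. For complex polynomial systems, the work on Smale's 17th problem gives polynomial time on average over the input \cite{BP11,BC11,Lai17}. For a fixed input, B\"urgisser and Cucker \cite{BC11} bound the cost in terms of the square of the largest condition number of a zero. For a randomly perturbed input, their bound grows as the inverse of the size of the perturbation. The worst-case algorithm of Renegar \cite{Ren89} computes all zeros and is exponential in $n$.

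\medskip
\noindent\textbf{Contributions:}
We propose a higher-order Taylor continuation method (HOTC) and obtain the following results.

\smallskip
\noindent (i) For every $p\ge1$, HOTC solves \eqref{eq:prob} in an expected number of steps bounded by
\[
\mathrm{poly}(n,p)\cdot\big(R\,L_p^{1/p}\sigma^{-(p+1)/p}+\kappa\big),
\]
up to logarithmic factors (Theorem~\ref{th:main}). Here $R>f(x_0)$ defines the level set and $\kappa$ bounds the condition number of the Jacobian on it. For fixed $p$, each step takes \emph{polynomially many arithmetic operations} (Theorem~\ref{th:cost}). Thus the exponent in \eqref{eq:rate} is achieved in running time.

\smallskip
\noindent (ii) The main tool is an averaging estimate (Theorem~\ref{th:reg}). At the preimage of a random point, the lower bound on the singular values extends to a \emph{complex} ball whose radius is, up to a polynomial factor, the radius on which the Taylor model is accurate or the thickness of the sampled region, whichever is smaller.

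\smallskip
\noindent (iii) For real polynomial systems, the cost is nearly linear in $\kappa$ (Corollary~\ref{cor:real}). For complex polynomial systems, the same step gives a randomized algorithm that is \emph{polynomial on every input}, with polynomial dependence on $\log(1/\epsilon)$ (Theorem~\ref{th:bezout}). For nonsingular systems, it approximates an exact zero in time polynomial in the \emph{logarithm} of the condition number (Corollary~\ref{cor:cond}). We are not aware of earlier bounds of either kind that are polynomial in $n$.

\smallskip
Unlike \cite[Theorem 6.1]{NN25}, our real result does not cover underdetermined systems. The polynomial factors are large, and we make no claim about practical performance.

\medskip
\noindent\textit{Content.}
Section~\ref{sec:prelim} collects the tools we need. Section~\ref{sec:method} describes HOTC, Section~\ref{sec:conv} bounds its number of steps, and Section~\ref{sec:cost} bounds the cost of a step. Section~\ref{sec:poly} treats polynomial systems.

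\section{Notations and preliminaries}\label{sec:prelim}
Vectors in $\R^n$ and $\C^n$ carry the Euclidean norm, and matrices and multilinear maps carry the induced norms. We write $B(x,\rho)$ for a closed real ball, $\adj$ for the adjugate, and $J=\nabla F$. The Taylor model at $x$ and its Jacobian are
\[
T_x(w)=\sum_{i=0}^p\frac1{i!}\nabla^iF(x)[w]^i,\qquad J_x(w)=\nabla T_x(w).
\]
Both are polynomials in $w$, so they are also defined for $w\in\C^n$.

We use three classical inequalities for polynomials. First, if $Q$ is a real polynomial of degree at most $D$, with $D\ge1$, and $I$ is a compact interval, then
\begin{equation}\label{eq:markov}
\max_I|Q|\le\frac{8D^2}{|I|}\int_I|Q|.
\end{equation}
Indeed, Markov's inequality $\max_I|Q'|\le2D^2\max_I|Q|/|I|$ shows that $|Q|$ is at least half of its maximum on a subinterval of length $|I|/(4D^2)$. Second, by the Brudnyi-Ganzburg inequality \cite{BG73}, if $P$ is a real polynomial of degree at most $k$ on $\R^n$ and $E\subseteq B(0,1)$ has at least half of the volume of the ball, then
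\begin{equation}\label{eq:remez}
\max_{B(0,1)}|P|\le(8n)^k\sup_E|P|.
\end{equation}
The third inequality is due to Bernstein. We include the proof of the form that we need.

\begin{lemma}\label{lem:bern}
Let $P$ be a matrix polynomial of degree at most $D$ on $\C^n$. For all $\rho,\theta>0$,
\[
\max_{w\in\C^n,\ \|w\|\le\theta\rho}\|P(w)\|\le e^{\theta D}\max_{w\in\R^n,\ \|w\|\le\rho}\|P(w)\|.
\]
\end{lemma}
\begin{proof}
Write $w=a+\ii b$ with $a,b$ real, define $\eta\le\theta$ by $\sinh\eta=\theta$, and put
\[
g(\phi)=P\Big(\frac{\cos\phi}{\cosh\eta}\,a+\frac{\sin\phi}{\sinh\eta}\,b\Big).
\]
For real $\phi$, the argument of $P$ is real and has norm at most $\|w\|/\theta\le\rho$. Moreover, $g(\ii\eta)=P(w)$. The function $e^{\ii D\phi}g(\phi)$ is a polynomial in $e^{\ii\phi}$, and the maximum principle at $e^{\ii\phi}=e^{-\eta}$ gives the claim.
\end{proof}

All our algorithms are built from one operation. Let $P:\C^n\times\C\to\C^n$ be a polynomial map such that $P(0,0)=0$ and $\nabla_wP(0,0)$ is invertible. The equation $P(w(\lambda),\lambda)=0$ has a unique formal solution $w(\lambda)=\sum_{j\ge1}c_j\lambda^j$, given by
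\begin{equation}\label{eq:rec}
c_j=-\nabla_wP(0,0)^{-1}\,[\lambda^j]\,P\Big(\sum_{i<j}c_i\lambda^i,\lambda\Big),
\end{equation}
where $[\lambda^j]$ extracts a coefficient. We call $\cS_K(P)=c_1+\dots+c_K$ the \emph{series step} of order $K$. If the equation has a holomorphic solution on $|\lambda|<2$ with $w(0)=0$, then Cauchy's estimates give
\begin{equation}\label{eq:trunc}
\|\cS_K(P)-w(1)\|\le2^{-K}\sup_{|\lambda|<2}\|w(\lambda)\|.
\end{equation}

\section{Higher-order Taylor continuation method}\label{sec:method}
Fix a starting point $x_0$ and a number $R>f(x_0)$. Let $\Omega$ be the connected component of $\{x:\|F(x)\|<R\}$ that contains $x_0$.

\begin{assumption}\label{as:1}
The map $F:\R^n\to\R^n$ has the following properties:
\begin{enumerate}
\item It is $p$ times differentiable, and $\nabla^pF$ is Lipschitz continuous with constant $L_p\ge0$.
\item For every $x\in\Omega$, the singular values of $J(x)$ lie in $[\sigma,\Lambda]$, where $\sigma>0$.
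\end{enumerate}
\end{assumption}

If the second property is known only on the level set of a given point, one can take $R$ to be the value of $f$ at that point and obtain $x_0$ by one damped Newton step. We set
\[
\kappa=\frac{\Lambda}{\sigma},\qquad r=\Big(\frac{p!\,\sigma}{L_p}\Big)^{1/p},\qquad N=\frac{R}{\sigma r}\le R\,L_p^{1/p}\sigma^{-(p+1)/p},
\]
with $r=\infty$ and $N=0$ when $L_p=0$. For real $x$ and $w$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\|J(x+w)-J_x(w)\|\le\sigma\Big(\frac{\|w\|}{r}\Big)^p,\qquad
\|F(x+w)-T_x(w)\|\le\sigma\Big(\frac{\|w\|}{r}\Big)^p\|w\|.
\end{equation}
The next lemma is a form of Hadamard's theorem, see \cite[Section 5.3]{OR70}.

\begin{lemma}\label{lem:had}
Let Assumption~\ref{as:1} hold. Then:
\begin{enumerate}
\item $F$ is a diffeomorphism from $\Omega$ onto $\{y:\|y\|<R\}$, and its inverse $G$ is $(1/\sigma)$-Lipschitz.
\item For $x\in\Omega$, the open ball of center $x$ and radius $(R-f(x))/\Lambda$ lies in $\Omega$, and $F$ is $\Lambda$-Lipschitz on it.
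\end{enumerate}
\end{lemma}
\begin{proof}
For $\|y\|<R$, lift the segment from $F(x_0)$ to $y$ through the local diffeomorphism $F$, starting at $x_0$. The lift has bounded speed, and it cannot reach $\partial\Omega$, where $\|F\|=R$. Hence it exists on the whole segment. Its endpoint $G(y)$ depends continuously on $y$ and satisfies $F(G(y))=y$. The image of $G$ is open. It equals $\{x\in\Omega:G(F(x))=x\}$, so it is also closed in $\Omega$, and therefore it is all of $\Omega$. Finally, $\|\nabla G\|\le1/\sigma$ on a convex set.

For the second assertion, $\|F\|$ grows at rate at most $\Lambda$ along a segment in $\Omega$. So a segment from $x$ of length less than $(R-f(x))/\Lambda$ cannot reach $\partial\Omega$.
\end{proof}

The method follows the preimage of the random curve
\begin{equation}\label{eq:curve}
y(t)=(1-t)F(x_0)+t(1-t)z,\quad t\in[0,1],\qquad z\text{ uniform in }B(0,R/2),
\end{equation}
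which joins $F(x_0)$ to $0$. To move from a point $x$ towards a target value $y$, it applies the series step to the Taylor model:
\begin{equation}\label{eq:step}
x^+=x+\cS_K(P),\qquad P(w,\lambda)=T_x(w)-F(x)-\lambda\,(y-F(x)).
\end{equation}
The step is accepted if
\begin{equation}\label{eq:test}
\Lambda\|x^+-x\|<R-f(x)\qquad\text{and}\qquad\|F(x^+)-y\|\le\tfrac12\|F(x)-y\|.
\end{equation}
For an accuracy $\epsilon>0$, the parameters are
\begin{equation}\label{eq:param}
K=\lceil\log_2\kappa\rceil+11,\quad
q=\Big\lceil\log_2\max\Big\{\frac R\epsilon,\ 10^7p\kappa\Big(N+\frac{\kappa R}{R-f(x_0)}\Big)\Big\}\Big\rceil,\quad
\tau=2^{-q}R.
\end{equation}

\begin{algorithm}[H]
\caption{HOTC}
\textsc{Correct}$(x,y)$: while $\|F(x)-y\|>\tau$, compute $x^+$ from \eqref{eq:step}; if \eqref{eq:test} holds, set $x\leftarrow x^+$, and otherwise stop and report failure. When the loop ends, return $x$.

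\smallskip
Main loop: draw $z$, set $x=x_0$, and start with a list containing the interval $[0,1]$. While the list is not empty:
\begin{enumerate}
\item Remove the leftmost interval $[t,t+h]$ and call \textsc{Correct}$(x,y(t+h))$.
\item If the call succeeds, replace $x$ by its output. If it fails, keep the previous $x$ and put the two halves of $[t,t+h]$ on the list.
\end{enumerate}
Return $x$.
\end{algorithm}

By the first test in \eqref{eq:test} and Lemma~\ref{lem:had}, all accepted points lie in $\Omega$, so every step is well defined. When the interval $[t,t+h]$ is removed, the current point satisfies $\|F(x)-y(t)\|\le\tau$. In particular, the output satisfies $f(x)\le\tau\le\epsilon$.

\section{Convergence analysis of HOTC}\label{sec:conv}
Assumption~\ref{as:1} is in force throughout this section. It bounds the inverse Jacobian at real points only, whereas the convergence of the series step depends on complex points. This motivates the following definition.

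\begin{definition}
A point $x\in\Omega$ is \emph{$\rho$-regular} if $J_x(w)$ is invertible and $\|J_x(w)^{-1}\|\le88/\sigma$ for all $w\in\C^n$ with $\|w\|\le\rho$.
\end{definition}

\subsection{Local convergence near regular points}
We start with a bound that holds at every point. It loses a factor $\kappa$, and we use it only to limit the depth of the bisection.

\begin{lemma}\label{lem:worst}
Let $x\in\Omega$ and $\delta=\min\{r,(R-f(x))/\Lambda\}$. Then $x$ is $\delta/(17p\kappa)$-regular.
\end{lemma}
\begin{proof}
By \eqref{eq:taylor} and Lemma~\ref{lem:had}, $\|J_x(w)-J(x)\|\le\sigma+2\Lambda\le3\Lambda$ for real $\|w\|\le\delta$. By Lemma~\ref{lem:bern}, this difference is at most $3e\Lambda$ for complex $\|w\|\le\delta/p$. It vanishes at $w=0$, so the Schwarz lemma bounds it by $3e\Lambda p\|w\|/\delta$. This is less than $\sigma/2$ when $\|w\|\le\delta/(17p\kappa)$.
\end{proof}

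\begin{lemma}\label{lem:local}
Let $\bar x\in\Omega$ be $\rho$-regular, where
\begin{equation}\label{eq:small}
\rho\le r/1000\qquad\text{and}\qquad2\Lambda\rho\le R-f(\bar x).
\end{equation}
Let $x\in\Omega$ and $y\in\R^n$ be such that $\|F(\bar x)-y\|$ and $\|F(x)-y\|$ are at most $\sigma\rho/1000$. Then \textsc{Correct}$(x,y)$ succeeds.
\end{lemma}
\begin{proof}
It suffices to verify \eqref{eq:test} for one step, because $x^+$ then satisfies the hypotheses again. By Lemma~\ref{lem:had}, $\|x-\bar x\|\le\rho/500$. For real $\|w\|\le\rho/2$, both $J_x(w)$ and $J_{\bar x}(x-\bar x+w)$ are within $\sigma(\rho/r)^p$ of $J(x+w)$. By Lemma~\ref{lem:bern}, their difference is at most $2\sigma(e\rho/r)^p\le\sigma/176$ for complex $\|w\|\le\rho/2$. Since $\bar x$ is $\rho$-regular, we obtain
\[
\|J_x(w)^{-1}\|\le176/\sigma\qquad\forall w\in\C^n,\ \|w\|\le\rho/2.
\]
Put $v=y-F(x)$. The holomorphic vector field $J_x(w)^{-1}v$ is bounded by $176\|v\|/\sigma<\rho/4$ on this ball. Hence the problem $w'=J_x(w)^{-1}v$, $w(0)=0$, has a holomorphic solution on $|\lambda|<2$, and $\|w(\lambda)\|\le176|\lambda|\|v\|/\sigma$. This solution satisfies $T_x(w(\lambda))=F(x)+\lambda v$, and it is real for real $\lambda$. From \eqref{eq:trunc} and $2^K\ge2048\kappa$,
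\[
\|x^+-x-w(1)\|\le352\cdot2^{-K}\|v\|/\sigma\le\|v\|/(4\Lambda).
\]
Thus $x^+$ and $x+w(1)$ are both within $\rho/5$ of $x$. On the other hand, $R-f(x)\ge2\Lambda\rho-\sigma\rho/500\ge\Lambda\rho$. This proves the first test. For the second, Lemma~\ref{lem:had}, \eqref{eq:taylor} and $T_x(w(1))=y$ give
\[
\|F(x^+)-y\|\le\Lambda\|x^+-x-w(1)\|+\frac{\sigma\rho}{r}\|w(1)\|\le\frac{\|v\|}4+\frac{176}{1000}\|v\|\le\frac{\|v\|}2.\qedhere
\]
\end{proof}

\subsection{Regularity at a random point}
If $Y$ is uniform in a ball, then $G(Y)$ has a density proportional to $|\det J|$. On a short segment, this density is comparable to the modulus of a polynomial of degree at most $np$, so it cannot concentrate near the few points where regularity fails. We first prove this for one direction. Set $D=np$, and call a pair $(x,u)\in\Omega\times\R^n$ \emph{$\theta$-good} if
\[
\|J_x(\zeta u)^{-1}\|\le44/\sigma\qquad\forall\zeta\in\C,\ |\zeta|\le\theta.
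\]

\begin{lemma}\label{lem:line}
Let $\|u\|=1$ and $0<\ell\le r/(300n)$, and suppose that $x(s)=c+su$ lies in $\Omega$ for $|s|\le3\ell/2$. Let $I=[-\ell/2,\ell/2]$, and let $E$ be the set of $s\in I$ for which $(x(s),u)$ is not $\theta$-good. Then
\[
\int_E|\det J(x(s))|\,ds\le\frac{128D^5\theta}{\ell}\int_I|\det J(x(s))|\,ds.
\]
\end{lemma}
\begin{proof}
We may assume $D\theta\le\ell$, since otherwise the claim is trivial. Put $A(s)=J_c(su)$ and $Q=\det A$. Both $Q$ and $\adj A$ have degree at most $D$. For real $|s|\le3\ell/2$, \eqref{eq:taylor} gives $\|A(s)-J(x(s))\|\le\sigma/(200n)$. Consequently,
\begin{equation}\label{eq:comp}
\|A(s)^{-1}\|\le\frac2\sigma\qquad\text{and}\qquad\frac12\le\frac{|Q(s)|}{|\det J(x(s))|}\le2.
\end{equation}

Let $s\in I$ be at distance at least $2D^2\theta$ from every complex zero of $Q$. We claim that $s\notin E$. For complex $|\zeta|\le D\theta$, the ratio $Q(s+\zeta)/Q(s)$ is a product of at most $D$ factors, each within $1/(2D)$ of $1$. Its modulus therefore lies in $[1/2,2]$. By \eqref{eq:comp},
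\[
\|\adj A(s+\zeta)\|\le4|Q(s)|/\sigma\qquad\text{for real }|\zeta|\le D\theta.
\]
By Lemma~\ref{lem:bern}, the same bound multiplied by $e$ holds for complex $|\zeta|\le\theta$. Dividing by $|Q(s+\zeta)|$, we get $\|A(s+\zeta)^{-1}\|\le8e/\sigma\le22/\sigma$ on that disc.

It remains to move the center of the model from $c$ to $x(s)$. For real $|\zeta|\le D\theta$, comparison with $J(x(s+\zeta))$ gives
\[
\|J_{x(s)}(\zeta u)-A(s+\zeta)\|\le\frac{\sigma}{300}+\frac{\sigma}{200}=\frac{\sigma}{120}.
\]
By Lemma~\ref{lem:bern}, this difference is at most $e\sigma/120\le\sigma/44$ for complex $|\zeta|\le\theta$. So the smallest singular value of $J_{x(s)}(\zeta u)$ is at least $\sigma/22-\sigma/44$, which proves the claim.

Since $Q$ has at most $D$ zeros, $E$ has length at most $4D^3\theta$. Using \eqref{eq:comp} and \eqref{eq:markov},
\[
\int_E|\det J|\le8D^3\theta\max_I|Q|\le\frac{64D^5\theta}{\ell}\int_I|Q|\le\frac{128D^5\theta}{\ell}\int_I|\det J|.\qedhere
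\]
\end{proof}

\begin{theorem}\label{th:reg}
Let $a>0$ and $\|\bar y\|+2a<R$, and let $Y$ be uniform in $B(\bar y,a)$. For every $\rho>0$,
\[
\mathbb P\big(G(Y)\text{ is not $\rho$-regular}\big)\le10^7n^7p^5\,\rho\,\Big(\frac1r+\frac\Lambda a\Big).
\]
\end{theorem}
\begin{proof}
Set
\[
\ell=\min\Big\{\frac r{300n},\frac a{2n\Lambda}\Big\},\quad\theta=44n\rho,\quad\Omega_0=G(B(\bar y,a)),\quad\Omega_1=G\big(B(\bar y,(1+\tfrac1n)a)\big).
\]
For $x\in\Omega_0$ we have $R-f(x)>a$ and $2\Lambda\ell\le a/n$. Hence $B(x,2\ell)\subseteq\Omega_1$ by Lemma~\ref{lem:had}.

Fix a unit vector $u$. The hyperplanes $\langle x,u\rangle\in\ell\mathbb Z$ cut the lines parallel to $u$ into segments of length $\ell$. If such a segment meets $\Omega_0$, then the concentric segment of length $3\ell$ lies in $\Omega_1$, and Lemma~\ref{lem:line} applies. We sum over these segments, integrate over the lines, and change variables by $F$. This yields
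\begin{align*}
\mathbb P\big((G(Y),u)\text{ is not $\theta$-good}\big)
&\le\frac{128D^5\theta}{\ell}\cdot\frac{1}{\vol B(\bar y,a)}\int_{\Omega_1}|\det J(x)|\,dx\\
&=\frac{128D^5\theta}{\ell}\Big(1+\frac1n\Big)^n\le\frac{128eD^5\theta}{\ell}.
\end{align*}
Shortening $u$ preserves goodness, so this holds for all $u\in B(0,1)$. Let $U_x$ be the set of $u\in B(0,1)$ for which $(x,u)$ is $\theta$-good. By Fubini's theorem and Markov's inequality, the probability that $U_{G(Y)}$ has less than half of the volume of the ball is at most
\[
\frac{256eD^5\theta}{\ell}\le256e\cdot44\cdot300\;n^7p^5\rho\Big(\frac1r+\frac\Lambda a\Big)\le10^7n^7p^5\rho\Big(\frac1r+\frac\Lambda a\Big).
\]

It remains to show that $x$ is $\rho$-regular when $U_x$ has at least half of the volume. Near $w=0$, expand $J_x(w)^{-1}=\sum_{k\ge0}M_k(w)$, where $M_k$ is a real homogeneous matrix polynomial of degree $k$. For $u\in U_x$, Cauchy's estimates give $\|M_k(u)\|\le44\sigma^{-1}\theta^{-k}$. We apply \eqref{eq:remez} to $b_1^TM_k(\cdot)b_2$ for real unit vectors $b_1,b_2$, and then Lemma~\ref{lem:bern}. This gives
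\[
\|M_k(w)\|\le\frac{44}{\sigma}\Big(\frac{8en\|w\|}{\theta}\Big)^k\le\frac{44}{\sigma}\,2^{-k}\qquad\forall w\in\C^n,\ \|w\|\le\rho.
\]
So the series converges uniformly on this ball, and its sum has norm at most $88/\sigma$. By analytic continuation, the sum is the inverse of $J_x(w)$.
\end{proof}

\subsection{Global convergence rate}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:1} hold, and choose the parameters as in \eqref{eq:param}. For every value of $z$, HOTC terminates at a point with $f(x)\le\epsilon$. The expected number of steps \eqref{eq:step} is at most
\[
C\,n^7p^5q^2\,\big(R\,L_p^{1/p}\sigma^{-(p+1)/p}+q\kappa\big),
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Put $a(t)=t(1-t)R/2$. From \eqref{eq:curve}, $\|y'(t)\|\le3R/2$ and
\begin{equation}\label{eq:margin}
R-\|y(t)\|\ge(1-t)(R-f(x_0))+\frac{tR}2\ge\max\Big\{a(t),\frac{R-f(x_0)}2\Big\}.
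\end{equation}
Consider a dyadic interval $[t,t+h]$ with $h\ge2^{-q}$, and let
\[
\bar x=G(y(t)),\qquad\rho=3000Rh/\sigma.
\]
If this interval is processed, then both $F(\bar x)$ and the current value $F(x)$ are within $\tau+3Rh/2\le\sigma\rho/1000$ of $y(t+h)$. By Lemma~\ref{lem:local}, the call succeeds provided that $\bar x$ is $\rho$-regular and \eqref{eq:small} holds.

If $h=2^{-q}$, then \eqref{eq:param} gives
\[
\rho\le\frac{3\cdot10^{-4}}{p\kappa}\min\Big\{r,\frac{R-f(x_0)}\Lambda\Big\}.
\]
Both conditions then follow from \eqref{eq:margin} and Lemma~\ref{lem:worst}. So no interval of length $2^{-q}$ fails, and the algorithm terminates.

Now let $h=2^{-j}$ with $j<q$, and let $t>0$. The point $y(t)$ is uniform in the ball of center $(1-t)F(x_0)$ and radius $a(t)$, and $(1-t)f(x_0)+2a(t)<R$. By Theorem~\ref{th:reg}, the probability that $\bar x$ is not $\rho$-regular is at most
\begin{equation}\label{eq:fail}
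10^7n^7p^5\rho\Big(\frac1r+\frac{\Lambda}{a(t)}\Big)=3\cdot10^{10}\,n^7p^5\,h\Big(N+\frac{2\kappa}{t(1-t)}\Big).
\end{equation}
If this number is less than $1$, then \eqref{eq:small} holds, by \eqref{eq:margin}. Hence, in all cases, \eqref{eq:fail} bounds the probability that $[t,t+h]$ is processed and fails. No conditioning on the history of the algorithm is needed, since $t$ and $h$ are fixed and $\bar x$ depends only on $z$.

The sum of $h/(t(1-t))$ over $t=h,2h,\dots,1-h$ is at most $2j$. Counting the interval with $t=0$ as a failure, the expected number of failures is at most
\[
\sum_{j=0}^{q-1}\big(1+3\cdot10^{10}n^7p^5(N+4j\kappa)\big)=\cO\big(n^7p^5q(N+q\kappa)\big).
\]
The number of calls is one plus twice the number of failures. Each call starts with a residual of at most $5R/2$, and every accepted step halves it. So a call makes at most $q+2$ steps, and the bound follows.
\end{proof}

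\begin{remark}
For fixed $R$, $\Lambda$ and $L_p>0$, the term $\kappa=\Lambda/\sigma$ is of lower order as $\sigma\to0$. Theorem~\ref{th:main} then has the same exponent as \eqref{eq:rate}. For $p\ge3$, this exponent is smaller than the $3/2$ of cubic regularization, and it tends to $1$ as $p$ grows. Note that the order $K$ of the series is unrelated to the order $p$ of the model. The step \eqref{eq:step} uses no derivative of $F$ beyond order $p$.
\end{remark}

\section{Cost of the subproblem}\label{sec:cost}
In this section we count exact arithmetic operations on real numbers.

\begin{theorem}\label{th:cost}
Given $F$ and its first $p$ derivatives at $x$, the step \eqref{eq:step} can be computed with
\[
\cO\Big(n^3+n\binom{n+p}{p}\log^3(2\kappa)\Big)
\]
arithmetic operations.
\end{theorem}
\begin{proof}
All the linear systems in \eqref{eq:rec} have the matrix $J(x)$, which we factor once. The map $P$ can be evaluated with $\mathcal T=\cO(n\binom{n+p}{p})$ additions and multiplications. Evaluating it on power series modulo $\lambda^{j+1}$ costs $\cO(\mathcal Tj^2)$, and each linear solve costs $\cO(n^2)$. It remains to sum over $j\le K$.
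\end{proof}

Thus, apart from one factorization, the work is nearly linear in the size of the Taylor model.

\begin{remark}\label{rem:gap}
The subproblem \eqref{eq:rhota} cannot in general be replaced by its convex dual. For $p=2$, it is asserted in \cite[Theorem 5.1]{NN25} that the optimal value of \eqref{eq:rhota} equals the maximum of
\[
\beta(u,w)=\langle u,F(\bar x)\rangle-\tfrac12\big\langle H^{-1}J(\bar x)^Tu,J(\bar x)^Tu\big\rangle-\frac{w^3}{12M^2}
\]
over $\|u\|\le1$ and $w\ge0$ such that $H=\sum_iu_i\nabla^2F_i(\bar x)+\frac w2I\succ0$. Take
\[
F(x)=\big(2x_1,\ x_1^2+x_2/4-1\big),\qquad\bar x=0,\qquad M=2.
\]
This quadratic map is a diffeomorphism of $\R^2$, so Assumption~\ref{as:1} holds for every $R>1$. Since $\|(2x_1,x_1^2-1)\|=1+x_1^2$, the value of \eqref{eq:rhota} is at least $\min_{t\ge0}(1-t/4+t^3/3)=11/12$. On the other hand, $H\succ0$ forces $-u_2<w/4$, and so $\beta(u,w)\le w/4-w^3/48\le1/3$. The proof in \cite{NN25} treats only the case where the dual maximum is attained with $H\succ0$. The iteration bound \eqref{eq:rate} does not depend on that theorem.
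\end{remark}

\section{Applications to polynomial systems}\label{sec:poly}

\subsection{Real polynomial systems}
If $F$ is a polynomial map of degree $d$, we can take $p=d$ and $L_p=0$. Then $T_x(w)=F(x+w)$, so the recursion \eqref{eq:rec} can be run on any program that evaluates $F$. Theorem~\ref{th:main} and the proof of Theorem~\ref{th:cost} give the following.

\begin{corollary}\label{cor:real}
Let $F$ be a real polynomial map of degree $d$ that can be evaluated with $\mathcal T$ additions and multiplications and satisfies Assumption~\ref{as:1}.2. Then HOTC finds $x$ with $\|F(x)\|\le\epsilon$ using an expected number $\kappa\cdot\mathrm{poly}(n,d,\mathcal T,q)$ of arithmetic operations.
\end{corollary}

\subsection{Complex polynomial systems}\label{sec:complex}
We now drop Assumption~\ref{as:1}. Let $F_i\in\C[x_1,\dots,x_n]$ have degree at most $d_i$, with $d_i\ge1$, for $i=1,\dots,n$. We scale each $F_i$ so that the moduli of its coefficients sum to at most $1$, and we put
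\[
d=\max_id_i,\qquad\cD=d_1\cdots d_n,\qquad\nu=n^2d.
\]
The system need not have a zero in $\C^n$. Deciding whether it has one is NP-hard, as the equations $x_i^2=1$ for $i<n$ and $\sum_{i<n}a_ix_i=0$ show. By B\'ezout's theorem, it always has a zero in projective space. Given $\epsilon\in(0,1)$, we therefore look for $x\in\C^n$ such that
\begin{equation}\label{eq:res}
|F_i(x)|\le\epsilon\,\max\{1,\|x\|_\infty\}^{d_i},\qquad i=1,\dots,n.
\end{equation}
This says that the homogenized system has residual at most $\epsilon$ at the vector $(1,x)$, scaled to have maximum norm one.

\begin{theorem}\label{th:bezout}
There is a randomized algorithm that, given $\epsilon$ and any such system as a list of monomials with Gaussian rational coefficients, returns a point satisfying \eqref{eq:res}. In expectation, it makes $\cO(n^2d\log(2d/\epsilon))$ series steps, and a number of bit operations polynomial in the input length, $d$ and $\log(1/\epsilon)$.
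\end{theorem}

The expectation is over the random choices of the algorithm only. The zeros of $F$ may be multiple or nonisolated. We use the classical homotopy
\[
H_i(x,s)=x_i^{d_i}-1+sF_i(x),\qquad\Delta(x,s)=\det\nabla_xH(x,s).
\]
At $s=0$ it has $\cD$ zeros, whose coordinates are roots of unity. We call them \emph{start points}. We draw a start point $\zeta$ and a direction $\omega$ on the unit circle, uniformly and independently, and follow the zero as $s$ moves out along the ray through $\omega$. The homotopy typically has exponentially many branch points. The key fact is that there are only $\cO(\nu)$ of them per start point. Define
\[
r_*=\frac1{20d},\quad S=\frac8\epsilon,\quad\gamma=\frac1{8\nu},\quad l=2+\log\frac S{r_*},\quad b=700\,n\nu^2l^2,
\]
and let $\Sigma_\omega$ be the union of a disc and a thin sector:
\[
\Sigma_\omega=\{|s|<r_*\}\ \cup\ \{0<|s|<S,\ |\arg(s/\omega)|<\gamma/2\}.
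\]

\begin{lemma}\label{lem:sector}
With probability at least $3/4$, there is a holomorphic map $\xi:\Sigma_\omega\to\C^n$ such that $\xi(0)=\zeta$ and, for all $s\in\Sigma_\omega$,
\begin{equation}\label{eq:branch}
H(\xi(s),s)=0,\qquad\|\xi(s)\|_\infty\le e^{b},\qquad|\Delta(\xi(s),s)|\ge e^{-b}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to a generic system.}
Suppose that the lemma holds for a sequence of normalized systems converging to $F$. With probability at least $3/4$, the pair $(\zeta,\omega)$ is successful for infinitely many of them. By Montel's theorem, a subsequence of the corresponding maps converges on $\Sigma_\omega$, and the limit satisfies \eqref{eq:branch} for $F$. So we may assume that $F$ is generic.

\emph{Step 2: the solution curve.}
Homogenize $H_i$ to bidegree $(d_i,1)$ on $\mathbb P^n\times\mathbb P^1$. Over $s=0$, the solutions are the start points, and they are nonsingular. Away from $s=0$, these equations have no base points as $F$ varies. By Bertini's theorem, they define a smooth complete intersection curve; see \cite{Har77} for this and for the other facts used in this step. Let $X$ be the union of the components on which $s$ is not constant. Each of them contains a start point.

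Let $\alpha$ and $\beta$ be the hyperplane classes of $\mathbb P^n$ and $\mathbb P^1$. The complete intersection has class $\prod_i(d_i\alpha+\beta)$, so
\[
\beta\cdot X=\cD,\qquad\alpha\cdot X\le\sum_i\cD/d_i\le n\cD.
\]
Thus $s:X\to\mathbb P^1$ is a branched cover of degree $\cD$. By the adjunction and Riemann-Hurwitz formulas, its ramification divisor has class $(\sum_id_i-n-1)\alpha+n\beta$. Writing $e_P$ for the ramification index at $P\in X$, we get
\[
\sum_{P\in X}(e_P-1)\le n(d-1)\cdot n\cD+n\cD\le\nu\cD.
\]
The polynomial $\Delta$ has degree at most $n(d-1)$ in $x$ and at most $n$ in $s$, and it does not vanish at the start points. Hence $x_1,\dots,x_n$ and $1/\Delta$ are meromorphic functions on $X$, each of degree at most $\nu\cD$.

Let $Z$ consist of the ramification points of $X$ and of its points on the hyperplane at infinity of $\mathbb P^n$. Then
\begin{equation}\label{eq:count}
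\sum_{P\in Z}e_P\le2\nu\cD+n\cD\le3\nu\cD.
\end{equation}
At a point of $X\setminus Z$ with $s$ finite, $x$ is finite. Moreover $\Delta\ne0$ there, because the intersection is transversal and $s$ is a local coordinate.

\emph{Step 3: small values of $s$.}
Let $|s|\le r_*$. On the polydisc $\|x-\zeta\|_\infty\le1/d$ we have $|F_i|\le e$ and $\sum_j|\partial_jF_i|\le ed_i$. It follows that the map
\[
\Psi(x)=\big(\zeta_i(1-sF_i(x))^{1/d_i}\big)_{i=1}^n
\]
sends the polydisc into itself, and that $\nabla\Psi$ has norm at most $1/6$ with respect to $\|\cdot\|_\infty$. Its fixed point is a zero of $H(\cdot,s)$ that depends holomorphically on $s$. At this point,
\[
\nabla_xH=\mathrm{diag}(d_ix_i^{d_i-1})(I-\nabla\Psi),\qquad|x_i|^{d_i-1}\ge1-e/20.
\]
The fixed point determines $\zeta$, so these $\cD$ points form the whole fiber of $X$ over $s$. Therefore
\begin{equation}\label{eq:near0}
\|x\|_\infty\le2\quad\text{and}\quad|\Delta|\ge2^{-n}\qquad\text{on $X$, over }|s|\le r_*.
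\end{equation}

\emph{Step 4: continuation to a sector.}
Starting at $\zeta$, lift each ray $\{te^{\ii\phi}:t\ge0\}$ to $X$ until the lift first meets $Z$. If this happens at $P$, we say that $P$ \emph{blocks} $\zeta$. Lifts of one ray from different start points are disjoint until they are blocked, and each fiber has at most $e_P$ points near $P$. So $P$ blocks at most $e_P$ start points. By \eqref{eq:count}, the probability that $\zeta$ is blocked by some $P$ with $|\arg(s(P)/\omega)|\le\gamma$ is at most
\[
\sum_{P\in Z}\frac{e_P}{\cD}\cdot\frac\gamma\pi\le\frac{3\nu\gamma}{\pi}<\frac18.
\]
Outside this event, the lifts define a holomorphic solution $\xi$, with $\Delta\neq0$, on the star-shaped union of the disc $|s|<r_*$ and the sector $|\arg(s/\omega)|<\gamma$.

\emph{Step 5: size on average.}
Let $\psi$ be one of $x_1,\dots,x_n,1/\Delta$. For all but finitely many $c$ on the unit circle, the product $N_c(s)$ of $\psi-c$ over the fiber of $s$ is a nonzero rational function with at most $\nu\cD$ zeros. By \eqref{eq:near0}, $|N_c(s)|\le(1+2^n)^{\cD}$ for $|s|\le r_*$. By Jensen's formula, the mean of $\log|N_c|$ over the circle $|s|=t$ grows with slope at most $\nu\cD$ as a function of $\log t$. So, for $t\le eS$, this mean is at most
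\[
\cD\log(1+2^n)+\nu\cD l\le2\nu\cD l.
\]
The average of $\log|\psi-c|$ over $|c|=1$ equals $\log^+|\psi|:=\max\{0,\log|\psi|\}$. Define
\[
\Phi=\sum_{j=1}^n\log^+|x_j|+\log^+|1/\Delta|.
\]
We have shown that, for $t\le eS$, the average of $\Phi$ over the circle $|s|=t$ and over the $\cD$ points of each fiber is at most $2(n+1)\nu l\le4n\nu l$.

\emph{Step 6: size on the sector.}
Write $\Phi_\zeta(s)$ for the value of $\Phi$ on the radial lift from $\zeta$. For all but finitely many rays, the lifts from the $\cD$ start points cover each fiber exactly once. Hence the random variable
\[
W=\int_{\log r_*-1}^{\log S+1}\int_{-\gamma}^{\gamma}\Phi_\zeta(\omega e^{t+\ii\phi})\,d\phi\,dt
\]
has expectation at most $l\cdot2\gamma\cdot4n\nu l=nl^2$. So $W\le8nl^2$ with probability at least $7/8$.

With probability at least $3/4$, this bound and the conclusion of Step 4 both hold. In that case, $\Phi_\zeta(\omega e^{t+\ii\phi})$ is a nonnegative subharmonic function of $t+\ii\phi$ on the strip $|\phi|<\gamma$. For $s\in\Sigma_\omega$ with $|s|\ge r_*$, the mean value inequality on a disc of radius $\gamma/2$ gives
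\[
\Phi_\zeta(s)\le\frac{4W}{\pi\gamma^2}\le b.
\]
Together with \eqref{eq:near0}, this proves \eqref{eq:branch}.
\end{proof}

The bounds \eqref{eq:branch} allow exponentially large condition numbers. By \eqref{eq:trunc}, these affect only the order of the series step and the working precision, not the step length.

\begin{proof}[Proof of Theorem~\ref{th:bezout}]
Let $h=\gamma/20$. From the leading bits of $\arg\omega$, compute a Gaussian rational $\tilde\omega$ with $|\tilde\omega-\omega|\le h$. Take the nodes
\[
s_0=0,\qquad s_k=\tfrac14r_*\,\tilde\omega\,(1+h)^{k-1}\quad(k\ge1),
\]
up to the first index $\bar k$ with $|s_{\bar k}|\ge4/\epsilon$. Then $\bar k=\cO(\nu l)$. For $k<\bar k$ and $|\lambda|\le2$, the point
\[
s_k(\lambda)=s_k+\lambda(s_{k+1}-s_k)
\]
lies in $\Sigma_\omega$. Indeed, $|s_0(\lambda)|<r_*$. For $k\ge1$, the point $s_k(\lambda)=s_k(1+\lambda h)$ has modulus less than $S$, and its argument is within $5h$ of that of $\omega$.

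Assume that the map $\xi$ of Lemma~\ref{lem:sector} exists. By \eqref{eq:branch} and Cramer's rule, there is an integer $A\ge2$, computable from $n,d,\epsilon$ and with $\log A=\cO(ndb)$, that has the following property. For all $s\in\Sigma_\omega$, it bounds $\|\xi(s)\|$ and $\|\nabla_xH(\xi(s),s)^{-1}\|$, and it bounds the first two derivatives of $H(\cdot,s)$ on the unit ball around $\xi(s)$. If $\|v\|\le1/(4A^3)$, then
\[
x\mapsto x-\nabla_xH(\xi(s),s)^{-1}\big(H(x,s)-v\big)
\]
is a contraction, with factor $1/2$, of the ball of radius $1/(2A^2)$ around $\xi(s)$. So $H(x,s)=v$ has a unique solution $\xi(s,v)$ in this ball. It is holomorphic in $(s,v)$, and $\xi(s,0)=\xi(s)$.

Set $\tau=\min\{1/(12A^4),\epsilon/(8d)\}$ and $K=\lceil\log_2(6A/\tau)\rceil$. Let $x^{(0)}$ be a Gaussian rational point within $\tau$ of $\zeta$. Given $x^{(k)}$, define
\[
P_k(w,\lambda)=H\big(x^{(k)}+w,s_k(\lambda)\big)-(1-\lambda)H(x^{(k)},s_k),
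\]
and obtain $x^{(k+1)}$ by rounding $x^{(k)}+\cS_K(P_k)$ to a dyadic grid, with error at most $\tau/2$.

We claim that $\|x^{(k)}-\xi(s_k)\|\le\tau$ for all $k\le\bar k$. Suppose this holds for some $k<\bar k$. For $|\lambda|<2$, the vector $v(\lambda)=(1-\lambda)H(x^{(k)},s_k)$ has norm less than $3A\tau\le1/(4A^3)$. Thus
\[
w(\lambda)=\xi\big(s_k(\lambda),v(\lambda)\big)-x^{(k)}
\]
is a holomorphic solution of $P_k=0$, bounded by $3A$. By uniqueness, $w(0)=0$. Moreover, $w(1)=\xi(s_{k+1})-x^{(k)}$. By \eqref{eq:trunc}, the truncation error is at most $3A2^{-K}\le\tau/2$, which proves the claim.

At the last node, $H=0$ and $|s_{\bar k}|\ge4/\epsilon$ show that $\xi(s_{\bar k})$ satisfies \eqref{eq:res} with $\epsilon/2$. For $x=x^{(\bar k)}$ and $\mu=\max\{1,\|x\|_\infty\}$, it follows that
\[
|F_i(x)|\le(1+\tau)^d\Big(\frac\epsilon2+d\tau\Big)\mu^{d_i}\le\epsilon\mu^{d_i}.
\]

It remains to bound the bit cost. The numbers $\bar k$, $K$ and $\log(1/\tau)$ are polynomial, and so are the lengths of $s_k$ and $x^{(k)}$. We run \eqref{eq:rec} in exact arithmetic, evaluating the given monomials on truncated series. After multiplication by an integer of polynomial length, $P_k$ has Gaussian integer coefficients. Let $A_0=\nabla_wP_k(0,0)$ and $\delta=\det A_0$. The substitution $w=\delta w'$, $\lambda=\delta^2\lambda'$ turns $P_k=0$ into
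\[
w'=-\adj(A_0)\,\tilde P(w',\lambda'),
\]
where $\tilde P$ has Gaussian integer coefficients, $\tilde P(0,0)=0$ and $\nabla_{w'}\tilde P(0,0)=0$. Hence $\delta^{2j-1}c_j$ has Gaussian integer entries. Also, $\|c_j\|\le3A$ by Cauchy's estimates. So all the numbers in the computation have polynomial length.

Therefore, with probability at least $3/4$, one run produces a point satisfying \eqref{eq:res} within a fixed polynomial time. We restart whenever a run meets a singular matrix, exceeds this time, or ends at a point violating \eqref{eq:res}. The expected number of runs is at most $4/3$.
\end{proof}

Finally, we pass from \eqref{eq:res} to the least-squares objective and to the distance from a zero.

\begin{corollary}\label{cor:cond}
Let $F$ be as in Theorem~\ref{th:bezout}, and let $\Gamma\ge2$ be given. Each of the following tasks can be done in expected time polynomial in the input length, $d$, $\log\Gamma$ and $\log(1/\epsilon)$.
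\begin{enumerate}
\item Suppose that the parts $\hat F_i$ of degree $d_i$ satisfy $\max_i|\hat F_i(x)|\ge1/\Gamma$ whenever $\|x\|_\infty=1$. Find $x\in\C^n$ with $\|F(x)\|\le\epsilon$.
\item Suppose that $F$ has $\cD$ distinct zeros $x^*\in\C^n$, all with $\|x^*\|\le\Gamma$ and $\|\nabla F(x^*)^{-1}\|\le\Gamma$. Find a point within distance $\epsilon$ of one of them.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $x$ satisfy \eqref{eq:res} with a tolerance $\epsilon'$, and put $\mu=\max\{1,\|x\|_\infty\}$.

In the first case, $\mu>1$ implies $\epsilon'\ge\max_i|F_i(x)|\mu^{-d_i}\ge1/\Gamma-1/\mu$. So $\mu\le2\Gamma$ whenever $\epsilon'\le1/(2\Gamma)$, and it suffices to take $\epsilon'=\epsilon/(n(2\Gamma)^d)$.

In the second case, $x$ is an exact zero of a system $\tilde F$ obtained by changing one coefficient of each $F_i$ by at most $\epsilon'$. This is the constant coefficient if $\mu=1$, and otherwise the coefficient of $x_j^{d_i}$, where $|x_j|=\mu$. The contraction argument used above gives a number $A=(nd\Gamma)^{\cO(d)}$, $A\ge 3$, such that the zeros of $F$ are $(1/A)$-separated and, for $\epsilon'\le A^{-3}$, the system $\tilde F$ has an isolated zero within $A\epsilon'$ of each of them. By B\'ezout's inequality \cite{Hei83}, the zero set of $\tilde F$ has at most $\cD$ irreducible components, so these are all of its zeros. Hence $x$ is within $A\epsilon'$ of a zero of $F$, and we take $\epsilon'=\epsilon A^{-3}$.
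\end{proof}

\begin{remark}
Theorem~\ref{th:bezout} averages over all $\cD$ complex branches, so it gives no control on whether the zero found is real. Theorem~\ref{th:main} follows one real branch and averages over the curve instead, which is where its term $\kappa$ comes from. Step 2 of Lemma~\ref{lem:sector} also relies on the variables lying in a single projective space. It does not cover the multihomogeneous search problem studied in \cite{AGR24}.
\end{remark}

\end{document}
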